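\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
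\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\allowdisplaybreaks

\title{A necessary and sufficient condition for linear output regulation from input-output data with an unmeasured exosignal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one record of exact input-output data of a stabilizable and observable discrete-time linear plant, collected while an unmeasured exosignal acts on it. Only the exosystem, which has no decaying modes, and an upper bound on the observability index are known. We give a semidefinite program that is feasible if and only if a single linear time-invariant controller achieves output regulation for all such plants that could have produced the record. Each feasible point yields such a controller. No excitation condition, nonresonance condition or relation among the dimensions is assumed. The program uses an internal model computed from the record, which can be smaller than the classical one. For controllable nonresonant plants whose order is less than the number of outputs times the bound on the index, we also determine the length of the shortest record that suffices.
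\end{abstract}

\section{Introduction}

A regulator has two tasks. It must stabilize a plant, and it must drive an error to zero in spite of references and disturbances produced by an autonomous exosystem. When the regulator is designed from an experiment, these exogenous signals are already present in the data, and usually neither they nor the plant state can be measured.

Bisoffi, Liu, Hu and De Persis \cite{BLHD} study this situation for discrete-time linear plants. They construct a semidefinite program (SDP) from input-output data and prove that its feasibility is sufficient for regulation \cite[Theorems~4.1 and~4.5]{BLHD}. They also prove that their SDP can be feasible only if $p\ell=n$, where $p$ is the number of outputs, $\ell$ the observability index and $n$ the order, and they leave the removal of this restriction open \cite[Proposition~4.3]{BLHD}. Their internal model has $p$ copies of the exosystem modes, so the plant must also be nonresonant. Here we determine exactly which records allow the design of a regulator, without either restriction.

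\subsection{Contribution}

Throughout, the data are exact, the exosystem is known and has no decaying modes, and controllers are linear and time-invariant. Plants are stabilizable and observable, $n$ is unknown, and $\ell$ is a known upper bound on the observability index. Let $m$ be the number of inputs and $d$ the degree of the minimal polynomial of the exosystem.

(i)~For an arbitrary record, we give an SDP that is feasible \emph{if and only if} one controller, of any order, regulates all plants consistent with the record (Theorem~\ref{thm:main}). It is feasible whenever the SDP of \cite{BLHD} is. It also covers $p\ell>n$, resonant and underactuated plants, records that do not identify the plant, and errors that are any known linear function of the output.

(ii)~We compute the space of disturbances that the record leaves possible (Lemma~\ref{lem:E}). This space defines the internal model of our design, whose order can be $d$ instead of $pd$. When the whole output is regulated, every controller that solves the problem contains this model (Corollary~\ref{cor:imp}).

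(iii)~For a nonresonant plant, almost every input gives a sufficient record after $n+(m+1)\ell+d$ samples. If the plant is controllable and $n<p\ell$, no shorter record suffices, whatever the input. If it is controllable, $n=p\ell$ and the whole output is regulated, then $n+(p+1)\ell+d$ samples suffice (Theorem~\ref{thm:length}). The SDP of \cite{BLHD} needs at least $n+(m+1)\ell+(p+1)d$.

\subsection{Relation with the literature}

The closest work is \cite{BLHD}, whose setting we adopt. As there, a window of past inputs and outputs serves as a state \cite{DPT,LBDM}, and the exosignal is eliminated from the data by an idea of \cite{Hu}. A converse is sketched in \cite[Remark~4.2]{BLHD} under a full row rank condition and nonresonance. For stabilization, the condition $p\ell=n$ is avoided in \cite{Alsalti,Lee} when the data are rich enough. Our choice of a minimum-norm model follows \cite{Lee}, where such a model, formed output by output, is shown to have stable nonminimal modes.

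Two later papers regulate multivariable plants without $p\ell=n$. The predictive controller of \cite{LWX} requires a square, controllable, nonresonant plant, persistently exciting data, and an exosignal that continues the one in the experiment. The continuous-time design of \cite{Dinh} requires a square, controllable, nonresonant plant of known order and a rank condition on the data. The former handles input constraints and measurement noise, and the latter optimal transients; we address none of these. Further designs are in \cite{Bosso,LinHuang,Mao}. These works give sufficient conditions on the data.

Asking for one controller for all consistent plants is the informativity viewpoint of \cite{vW20}. For regulation, exact conditions are given in \cite{Trentelman} when the states of both the plant and the exosystem are recorded; \cite{ZhuChen} also records both. When the exosignal is not recorded, one does not know which of its modes were active. The disturbances to be rejected must then be inferred, and informativity is not determined by the data from which the exosignal has been eliminated (Section~\ref{sec:example}).

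Stabilizability as prior knowledge was studied in \cite{Shakouri} for stabilization from input-state data, and our distinction between saturated and unsaturated records is modeled on that work. Our necessity proof adapts the scaling argument of \cite[Lemma~15]{vW20}. The rank-increasing argument in Theorem~\ref{thm:length}(i) comes from online experiment design \cite{vW21,Camlibel}. The regulator equations, observer-based regulators and the internal model principle are classical \cite{Davison,Francis,FW}.

\subsection{Outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:rep} describes the plants and disturbances that agree with a record. Section~\ref{sec:main} contains the SDP and the results on record length, and Section~\ref{sec:example} two examples. All proofs are collected in the appendices.

\subsection{Notation}

We write $(a,b)$ for the vertical stack of $a$ and $b$, $M^\dagger$ for the Moore--Penrose inverse, $\oplus$ for the direct sum and $\otimes$ for the Kronecker product. The symmetric $\nu\times\nu$ matrices form the set $\mathbb S^\nu$. A matrix is Schur if all its eigenvalues have modulus less than one. The forward shift is $(\sigma g)(k)=g(k+1)$. Limits of sequences are taken as $k\to+\infty$, and ``almost every'' refers to Lebesgue measure.

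\section{Problem formulation}
\label{sec:problem}

The plant and the exosystem are
\begin{equation}\label{eq:plant}
w^+=Sw,\qquad x^+=Ax+Bu+Pw,\qquad y=Cx+Qw,\qquad e=Jy,
\end{equation}
with $w\in\R^{n_w}$, $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and all dimensions positive. We know $S$ and $J$, but not $n$, $A$, $B$, $C$, $P$, $Q$. The setting of \cite{BLHD} has $J=I$. Let $\mu(z)=s_0+s_1z+\dots+s_dz^d$, with $s_d=1$, be the minimal polynomial of $S$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:S}
Every eigenvalue of $S$ has modulus at least one.
\end{assumption}

\begin{assumption}\label{ass:plant}
The pair $(A,B)$ is stabilizable, and $(A,C)$ is observable with observability index at most a known integer $\ell$.
\end{assumption}

Stabilizability costs nothing, since no regulator exists without it. Assumption~\ref{ass:plant} implies $n\le p\ell$. We call the triple $(A,B,JC)$, or the plant, \emph{nonresonant} if $\smat{A-\lambda I&B\\ JC&0}$ has full row rank at every eigenvalue $\lambda$ of $S$. Nonresonance is assumed only where stated.

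An experiment on the \emph{true} plant, from unknown $x(0)$ and $w(0)$, returns the \emph{record}
\[
u(0),\dots,u(T-1),\qquad y(0),\dots,y(T),\qquad T\ge\ell+d,
\]
whose \emph{length} is $T+1$. A plant \eqref{eq:plant} of any order, with the same $S$ and $J$, is \emph{consistent} if it satisfies Assumption~\ref{ass:plant} and produces the record from some $x(0)$ and $w(0)$. A \emph{controller} is a system
\begin{equation}\label{eq:genctrl}
\zeta^+=A_c\zeta+B_cy,\qquad u=C_c\zeta+D_cy
\end{equation}
of any finite order. It \emph{regulates} a plant if the closed loop is asymptotically stable for $w=0$ and $e(k)\to0$ from every initial condition $(w(0),x(0),\zeta(0))$. It regulates the plant \emph{robustly} if this remains true when $P$ and $Q$ are replaced by arbitrary matrices.

\begin{definition}
A record is \emph{informative} if one controller regulates all consistent plants. It is \emph{robustly informative} if one controller regulates all of them robustly.
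\end{definition}

\begin{problem}\label{prob}
Decide whether a given record is informative or robustly informative and, if so, construct a corresponding controller.
\end{problem}

Let $\nu:=(m+p)\ell$. For $k\ge\ell$, the \emph{window}
\[
\xi(k):=\big(y(k-\ell),\dots,y(k-1),u(k-\ell),\dots,u(k-1)\big)\in\R^\nu
\]
obeys
\begin{equation}\label{eq:shift}
\xi^+=\Fb\xi+\Lb y+\Bb u.
\end{equation}
Here $\Fb$ moves each of the two stacks up by one block and fills its last block with zero, while $\Lb$ and $\Bb$ insert $y$ and $u$ in those last blocks. Thus $\Fb^\ell=0$ and $\|\Fb\|\le1$. A \emph{model} $(\Theta,E)$ is the equation
\begin{equation}\label{eq:model}
y(k)=\Theta\xi(k)+Ew(k),\qquad k\ge\ell,
\end{equation}
with $w^+=Sw$. We call it stabilizable if $(\Fb+\Lb\Theta,\Bb)$ is stabilizable, and nonresonant if $(\Fb+\Lb\Theta,\Bb,J\Theta)$ is nonresonant.

\section{Data-based representation of the consistent plants}
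\label{sec:rep}

A necessary and sufficient condition requires passing from plants to models and back.

\begin{lemma}\label{lem:models}
\emph{(i)} For each plant satisfying Assumption~\ref{ass:plant}, there is a stabilizable model, with $\Theta$ depending only on $(A,B,C)$, that is satisfied by all solutions of the plant. The windows of the solutions with $w=0$ form a subspace $\cZ$ of dimension $n+m\ell$, which contains $\im\Bb$ and is invariant under $\Fb+\Lb\Theta$. If $(A,B)$ is controllable, $\cZ$ is the reachable subspace of $(\Fb+\Lb\Theta,\Bb)$.

\emph{(ii)} For each stabilizable model, there is a plant satisfying Assumption~\ref{ass:plant} whose solutions $(w,u,y)$ are exactly those of \eqref{eq:model}. It has order $p\ell$ and observability index $\ell$, and its matrices $(A,B,C)$ depend only on $\Theta$.

\emph{(iii)} In both cases, the plant is nonresonant if and only if the model is.
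\end{lemma}
\begin{proof}
See Appendix~\ref{app:models}.
\end{proof}

From now on, $(\Theta_\star,E_\star)$ and $\cZ$ are the model and the subspace of the true plant. Define the spaces of sequences
\[
\cW^q:=\{g\colon\Z\to\R^q \mid \mu(\sigma)g=0\},\qquad
\cW_E:=\{k\mapsto ES^k\hat w\mid \hat w\in\R^{n_w}\}\subseteq\cW^p .
\]
An element of $\cW^q$ is determined by any $d$ consecutive values. By Assumption~\ref{ass:S}, it tends to zero only if it is zero.

To eliminate the exosignal, put $\tilde y(k):=\sum_{i=0}^ds_iy(k+i)$, define $\tilde u$ and $\tilde\xi$ likewise, and set
\begin{gather*}
\tilde\Xi:=\bmat{\tilde\xi(\ell)&\cdots&\tilde\xi(T-d)},\qquad
\tilde Y:=\bmat{\tilde y(\ell)&\cdots&\tilde y(T-d)},\\
\cV:=\im\tilde\Xi,\qquad \Nb:=I-\tilde\Xi\tilde\Xi^\dagger,\qquad \Theta_0:=\tilde Y\tilde\Xi^\dagger .
\end{gather*}
For $\Lambda\in\R^{p\times\nu}$, let $\Theta_\Lambda:=\Theta_0+\Lambda\Nb$ and $\Ab_\Lambda:=\Fb+\Lb\Theta_\Lambda$.

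\begin{lemma}\label{lem:data}
We have $\tilde Y=\Theta_0\tilde\Xi$ and $\cV\subseteq\cZ$. The recorded sequences $y-\Theta_0\xi$ and $\Nb\xi$, defined for $\ell\le k\le T$, extend uniquely to elements $f_0\in\cW^p$ and $h\in\cW^\nu$. The record satisfies a model $(\Theta,E)$ for some $w(0)$ if and only if, for some $\Lambda$,
\[
\Theta=\Theta_\Lambda\qquad\text{and}\qquad f_\Lambda:=f_0-\Lambda h\in\cW_E .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:data}.
\end{proof}

We write $\Theta_\star=\Theta_{\Lambda_\star}$ and $\Ab_\star:=\Ab_{\Lambda_\star}$. Records fall into two classes.

\begin{definition}\label{def:sat}
The record is \emph{saturated} if
\[
\rank\bmat{\tilde\Xi&\Fb\tilde\Xi+\Lb\tilde Y&\Bb}=\rank\tilde\Xi .
\]
We set $\Hb:=0$ if it is saturated and $\Hb:=\Nb$ otherwise.
\end{definition}

Since $\Ab_\Lambda\tilde\Xi=\Fb\tilde\Xi+\Lb\tilde Y$, saturation means that $\cV$ contains $\im\Bb$ and is invariant under one, hence every, $\Ab_\Lambda$. No continuation of the experiment can then enlarge $\cV$. The test does not involve $n$ and does not require $\tilde\Xi$ to have full row rank.

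A residual $f$ shows the effect of one exosignal, but regulation is required for all of them. We therefore define
\begin{equation}\label{eq:Edef}
\cD(f):=\sum_{E:\ f\in\cW_E}\cW_E,\qquad
\cE:=\sum_{\Lambda\in\R^{p\times\nu}}\cD(f_0-\Lambda\Hb h).
\end{equation}
Both are sums of infinitely many subspaces of $\cW^p$. The next lemma reduces them to finite linear algebra.

\begin{lemma}\label{lem:E}
Let $\mu_1=\mu,\mu_2,\dots$ be the invariant factors of $S$, each dividing the previous one, with $\mu_2:=1$ if $d=n_w$. Let $\cE_0$ be the smallest $\sigma$-invariant subspace of $\cW^p$ that contains $\mu_2(\sigma)f_0$ and all $\mu_2(\sigma)\Lambda\Hb h$. Let $\beta$ be the minimal polynomial of $\sigma$ on $\cE_0$, with $\beta:=1$ if $\cE_0=\{0\}$. Then
\begin{equation}\label{eq:Eformula}
\cE=\{g\in\cW^p\mid(\mu/\beta)(\sigma)g\in\cE_0\}.
\end{equation}
The space $\cE$ is unchanged if $\Lambda$ in \eqref{eq:Edef} ranges only over a dense set. Moreover, every $f\in\cW^p$ belongs to some $\cW_E$.
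\end{lemma}
\begin{proof}
See Appendix~\ref{app:E}.
\end{proof}

Let $n_e:=\dim\cE\le pd$. If $f_0=0$ or $\mu_2=\mu$, then $\cE=\cW^p$, which corresponds to the classical $p$-copy internal model. If the record is saturated, $d=n_w$ and no proper divisor of $\mu$ annihilates $f_0$, then $n_e=d$.

All consistent plants now share one asymptotic description, as long as the window stays in $\ker\Hb$.

\begin{lemma}\label{lem:rep}
Consider a solution of a consistent plant with $\Hb\xi(k)=0$ for all $k\ge\ell$. There is $g\in\cE$, equal to zero if $w=0$, such that
\begin{equation}\label{eq:rep}
y(k)-\Theta_0\xi(k)-g(k)\to0 .
\end{equation}
If $P$ and $Q$ are replaced by arbitrary matrices, the same holds with $g\in\cW^p$. If the record is saturated, $(\Ab_0,\Bb)$ is stabilizable.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\section{Data-driven output regulation of all consistent plants}
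\label{sec:main}

Section~\ref{sec:sdp} solves Problem~\ref{prob}. Section~\ref{sec:length} examines which experiments produce an informative record.

\subsection{A necessary and sufficient semidefinite program}
\label{sec:sdp}

Fix a basis of $\cE$. In this basis, let $\Phi\in\R^{n_e\times n_e}$ represent $\sigma$ and let $\Omega\in\R^{p\times n_e}$ represent $g\mapsto g(0)$. Then $\cE=\{k\mapsto\Omega\Phi^k\omega\mid\omega\in\R^{n_e}\}$ and $(\Phi,\Omega)$ is observable. Fix any $G$ such that $\Phi-G\Omega$ is Schur.

The decision variables are $\cX\in\mathbb S^\nu$, $\cY\in\R^{m\times\nu}$, $D\in\R^{m\times p}$, $\Pi\in\R^{\nu\times n_e}$ and $\Gamma\in\R^{m\times n_e}$. With the abbreviation $W:=\Lb+\Bb D-\Pi G$, the SDP is
\begin{subequations}\label{eq:sdp}
\begin{gather}
\Hb\cX=0,\qquad\Hb\Pi=0,\label{eq:sdp:a}\\
\Pi\Phi=\Ab_0\Pi+\Bb\Gamma+\Lb\Omega,\qquad J(\Theta_0\Pi+\Omega)=0,\label{eq:sdp:b}\\
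\bmat{\cX&\Ab_0\cX+\Bb\cY&W\\(\Ab_0\cX+\Bb\cY)^\top&\cX&0\\W^\top&0&I_p}\succeq0 .\label{eq:sdp:c}
\end{gather}
\end{subequations}
The \emph{robust SDP} is the same program with $\Phi$, $\Omega$, $G$ built from $\cW^p$ instead of $\cE$.

Given a feasible point, let $K:=\cY\cX^\dagger$ and let $\cR$ be the reachable subspace of $(\Ab_0+\Bb K,W)$. Our controller has state $(\varepsilon,\eta)\in\cR\times\R^{n_e}$ and equations
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\varepsilon^+&=(\Ab_0+\Bb K)\varepsilon+W\rho, &\qquad \rho&=y-\Theta_0(\varepsilon+\Pi\eta)-\Omega\eta,\\
\eta^+&=\Phi\eta+G\rho, & u&=K\varepsilon+\Gamma\eta+D\rho .
\end{aligned}
\end{equation}
It is implemented in a basis of $\cR$, so it has the form \eqref{eq:genctrl} and order at most $(m+p)\ell+n_e$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:S} and~\ref{ass:plant}, the following hold for every record.
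\begin{itemize}
\item[(a)] The record is informative if and only if \eqref{eq:sdp} is feasible. For each feasible point, \eqref{eq:ctrl} regulates all consistent plants.
\item[(b)] The record is robustly informative if and only if the robust SDP is feasible. For each feasible point, \eqref{eq:ctrl} regulates all consistent plants robustly.
\item[(c)] If the true plant is nonresonant and one controller regulates all \emph{nonresonant} consistent plants, then \eqref{eq:sdp} is feasible.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For an unsaturated record, \eqref{eq:sdp:a} keeps the window in the subspace that the experiment has explored. This forces $\cX$ to be singular, which is why \eqref{eq:sdp:c} is not strict. Each nonresonant consistent plant has a regulator of its own \cite{Davison,Francis}. Hence, by (c), when the true plant is nonresonant, infeasibility is never due merely to consistent plants that cannot be regulated at all.

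\begin{remark}\label{rem:compare}
Let $J=I$, and suppose that the SDP of \cite[Theorem~4.1]{BLHD} is feasible with either of the exosignal factorizations given there. Then \cite[Theorem~4.5]{BLHD} applies to every consistent plant with observability index $\ell$. Our necessity proof uses only such plants, so \eqref{eq:sdp} is feasible too.

That SDP also requires a matrix with $T-\ell+1$ rows and rank $(m+p)\ell+pd$ whose columns lie in the kernel of a matrix of rank $d$. Together with $p\ell=n$, this gives $T+1\ge n+(m+1)\ell+(p+1)d$.
\end{remark}

The internal model $\Phi$ is imposed by the record, whatever design method is used.

\begin{corollary}\label{cor:imp}
Let $J=I$. If \eqref{eq:genctrl} regulates all consistent plants, then $A_c$ has an invariant subspace of dimension $n_e$ on which it is similar to $\Phi$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:imp}.
\end{proof}

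\subsection{Feasibility and length of the record}
\label{sec:length}

For saturated records, feasibility follows from the hypotheses of model-based regulator theory.

\begin{proposition}\label{prop:feas}
Let the record be saturated. Then \eqref{eq:sdp} is feasible if and only if the linear equations \eqref{eq:sdp:b} are solvable. Moreover, the following hold for the true plant.
\begin{itemize}
\item[(i)] If it is nonresonant, both \eqref{eq:sdp} and the robust SDP are feasible.
\item[(ii)] Suppose that $\big(\smat{A&P\\0&S},\smat{C&Q}\big)$ is detectable, that $(S,w(0))$ is controllable for the $w(0)$ of the experiment, and that $XS=AX+BU+P$, $J(CX+Q)=0$ have a solution $(X,U)$. Then $n_e=d$ and \eqref{eq:sdp} is feasible.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:feas}.
\end{proof}

The equations in (ii) are necessary for regulation even when the plant is known \cite{Francis}. They can be solvable for resonant plants, including plants with fewer inputs than regulated outputs.

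\begin{theorem}\label{thm:length}
Let Assumptions~\ref{ass:S} and~\ref{ass:plant} hold, and fix the true plant, $x(0)$ and $w(0)$.
\begin{itemize}
\item[(i)] If $T+1\ge n+(m+1)\ell+d$, almost every input sequence gives a saturated record. If the plant is nonresonant, this record is robustly informative.
\item[(ii)] If $n<p\ell$, every informative record is saturated. If in addition $(A,B)$ is controllable, every informative record has length at least $n+(m+1)\ell+d$.
\item[(iii)] Let $n=p\ell$ and $J=I$, and let the plant be controllable and nonresonant. For almost every $R\in\R^{m\times p}$ and almost every sequence $v$, the input $u=Rv$ gives a robustly informative record of length $n+(p+1)\ell+d$. Every robustly informative record has length at least $n+\ell+d+p\min\{d,\ell\}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:length}.
\end{proof}

For every controllable nonresonant plant with $n<p\ell$, the shortest informative record therefore has length exactly $n+(m+1)\ell+d$. An experimenter attains this length with probability one, without knowing $n$, by applying independent Gaussian inputs until the record is saturated.

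The two bounds in (iii) coincide when $d\ge\ell$; we do not determine the minimum when $n=p\ell$ and $d<\ell$. The lower bounds refer to the prior knowledge in Assumption~\ref{ass:plant}, which does not include $n$. They also exclude records with $T<\ell+d$, because prolonging a record preserves informativity.

\section{Numerical examples}
\label{sec:example}

Both examples have $S=1$, $w(0)=1$ and $J=I$, so that $d=1$ and $\tilde y(k)=y(k+1)-y(k)$. All numbers are exact.

\paragraph{A plant with $p\ell>n$ and $m<p$.}
Let $x_1^+=2x_1+x_2$, $x_2^+=x_3$, $x_3^+=u+w$ and $y=(x_1,x_2)$, with $\ell=2$. The SDP of \cite{BLHD} is infeasible for every record of this plant. From $x(0)=0$, the inputs $-1,-1,0,0,0,0,0$ produce
\[
\bmat{y(0)&\cdots&y(7)}=\bmat{0&0&0&0&0&1&3&7\\0&0&0&0&1&1&1&1}.
\]
We find $\cV=\{\xi\in\R^6\mid\xi_3=2\xi_1+\xi_2\}$, and the record is saturated. Further,
\[
\Theta_0=\bmat{2/3&1/3&5/3&1&0&0\\0&0&0&0&1&0},\qquad f_0\equiv(0,1),\qquad\Phi=1,\qquad\Omega=(0,1).
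\]
Equations \eqref{eq:sdp:b} hold with $\Pi=(0,0,0,0,-1,-1)$ and $\Gamma=-1$. The record is thus informative, and by Theorem~\ref{thm:length}(ii) no record of length less than eight is.

\paragraph{Two records with the same filtered data.}
Let $x_1^+=x_2+u_2$, $x_2^+=2x_1+u_1+w$ and $y=x$, with $\ell=1$. Take $x(0)=0$, $u_2\equiv0$, and the values $0,0,0,1$ for $u_1$. Then
\[
\bmat{y(0)&\cdots&y(4)}=\bmat{0&0&1&1&3\\0&1&1&3&4},\qquad
\Theta_0=\bmat{0&1&0&0\\2&0&1&0},
\]
and $\cV=\{\xi\in\R^4\mid\xi_4=0\}$. The record is unsaturated and says nothing about the effect of $u_2$. Here $f_0\equiv(0,1)$ and $h=0$, so $\Phi=1$ and $\Omega=(0,1)$. With $G=\smat{0&1}$, choose
\[
\Pi=(0,0,-1,0),\quad\Gamma=(-1,0),\quad D=\bmat{-2&-1\\0&0},\quad K=\bmat{0&-2&0&0\\0&0&0&0}.
\]
The columns of $W$ are $W_1=(1,0,-2,0)$ and $W_2=(0,1,0,0)$, and $\Ab_0+\Bb K$ maps $W_2$ to $W_1$ and $W_1$ to zero. Hence $\cX=2W_1W_1^\top+W_2W_2^\top$ and $\cY=K\cX$ complete a feasible point. The input-output law of \eqref{eq:ctrl} is
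\[
\eta^+=\eta+y_2,\qquad u_1=-2y_1-y_2-\eta,\qquad u_2=0 .
\]
It has one integrator and gives $y(k)=0$ for $k\ge3$.

Now keep $y$ and $u_1$ but let $u_2\equiv1$. This record comes from the same $(A,B,C)$ with $P=(-1,1)$, and it has the same $\tilde\Xi$ and $\tilde Y$. However, $h\equiv(0,0,0,1)$, so $\cE=\cW^2$ and we may take $\Phi=\Omega=I_2$. Conditions \eqref{eq:sdp:a}--\eqref{eq:sdp:b} require $\Theta_0\Pi=-I_2$ and allow only the third row of $\Pi$ to be nonzero. This is impossible, so the second record is not informative.

\appendix

\section{Proof of Lemma~\ref{lem:models}}
\label{app:models}

We use the following auxiliary fact. Its last assertion is a variant of \cite[Theorem~1]{Lee}.

\begin{claim}\label{claim:stab}
Let a subspace $\mathcal U$ contain $\im\Bb$ and be invariant under $M:=\Fb+\Lb\Theta$, and let $N$ be the orthogonal projector onto $\mathcal U^\perp$. Then $NM=NMN$. The pair $(M,\Bb)$ is stabilizable if and only if its restriction to $\mathcal U$ is stabilizable and $NM$ is Schur. If $\Theta N=0$, then $NM$ is Schur.
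\end{claim}
\begin{proof}
With respect to $\mathcal U\oplus\mathcal U^\perp$, the pair is block triangular and the input does not enter the second block. This gives the first two assertions. If $\Theta N=0$, then $NM=N\Fb N$. Suppose that $N\Fb Nv=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Then $Nv=v$ and $\|v\|\le\|N\Fb v\|\le\|\Fb v\|\le\|v\|$. Hence $\Fb v=N\Fb v=\lambda v$, which contradicts $\Fb^\ell=0$.
\end{proof}

(i) For $w=0$, the linear map $(x(0),u(0),\dots,u(\ell-1))\mapsto\xi(\ell)$ is injective by Assumption~\ref{ass:plant}. Its image $\cZ$ has dimension $n+m\ell$, and $y(\ell)$ is a linear function of $\xi(\ell)\in\cZ$. Let $\Theta$ equal this function on $\cZ$ and zero on $\cZ^\perp$.

For $\xi\in\cZ$ and any $u$, the vector $(\Fb+\Lb\Theta)\xi+\Bb u$ is the next window of a solution with $w=0$, so it lies in $\cZ$. Since $(A,B)$ is stabilizable, each window in $\cZ$ has a continuation that tends to zero. Claim~\ref{claim:stab} now shows that $(\Fb+\Lb\Theta,\Bb)$ is stabilizable. If $(A,B)$ is controllable, every state can be reached from rest, and therefore so can every window in $\cZ$.

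For general $w$, the difference $y(k)-\Theta\xi(k)$ is a fixed linear function of $x(k-\ell)$, $u(k-\ell),\dots,u(k-1)$ and $w(k-\ell)$, and it vanishes when $w(k-\ell)=0$. As $S$ is invertible, it equals $Ew(k)$ for some $E$.

(ii) Write $\Theta\xi(k)=\sum_{i=1}^\ell\big(\Theta^y_iy(k-i)+\Theta^u_iu(k-i)\big)$. With $x_1,\dots,x_\ell\in\R^p$, $x_{\ell+1}:=0$ and the Kronecker symbol $\delta_{i1}$, take
\[
y=x_1,\qquad x_i^+=x_{i+1}+\Theta_i^yx_1+\Theta_i^uu+\delta_{i1}ESw,\qquad i=1,\dots,\ell .
\]
Repeated substitution gives \eqref{eq:model}. For $k<\ell$, the output $y(k)$ is $x_{k+1}(0)$ plus terms in $w$ and in earlier inputs and outputs. For fixed $u$ and $w$, the map $x(0)\mapsto(y(0),\dots,y(\ell-1))$ is therefore bijective. So the observability index is $\ell$, and all solutions of \eqref{eq:model} occur. For $w=0$, a stabilizing feedback of $\xi$ applied from time $\ell$ gives $\xi\to0$, and then $x\to0$ by observability. The plant is thus stabilizable.

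(iii) Solutions starting at rest show that $(A,B,C)$ and $(\Fb+\Lb\Theta,\Bb,\Theta)$ have the same transfer matrix. Both are stabilizable and detectable; the second is detectable because $\Fb$ is nilpotent. In a Kalman decomposition of either, the uncontrollable and unobservable diagonal blocks are Schur. For $|\lambda|\ge1$, block elimination removes them without changing the row rank deficiency of the matrix that defines nonresonance. For stabilizable and detectable realizations, nonresonance therefore depends only on the transfer matrix from $u$ to $y$.

\section{Proof of Lemma~\ref{lem:data}}
\label{app:data}

Prolong the experiment with any input and apply $\mu(\sigma)$ to the resulting solution. Since $\mu(S)=0$, we obtain a solution of the true plant with zero exosignal. Hence $\cV\subseteq\cZ$ and $\tilde Y=\Theta_\star\tilde\Xi$. The equation $\tilde Y=\Theta\tilde\Xi$ is thus solvable, and its solutions are the matrices $\Theta_\Lambda$.

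The identities $\tilde Y=\Theta_0\tilde\Xi$ and $\Nb\tilde\Xi=0$ say that $\mu(\sigma)$ annihilates the recorded sequences $y-\Theta_0\xi$ and $\Nb\xi$. These have more than $d$ samples and $s_0\ne0$, so they have unique extensions $f_0$ and $h$.

If the record satisfies \eqref{eq:model}, applying $\mu(\sigma)$ gives $\Theta=\Theta_\Lambda$ for some $\Lambda$. Then $Ew$ and $f_\Lambda$ agree for $\ell\le k\le T$, hence everywhere, and $f_\Lambda\in\cW_E$. Conversely, if $f_\Lambda(k)=ES^k\hat w$, the record satisfies $(\Theta_\Lambda,E)$ with $w(0)=\hat w$.

For later use, \eqref{eq:shift} and $\tilde Y=\Theta_\star\tilde\Xi$ give
\begin{equation}\label{eq:filtered}
\tilde\xi(k+1)=\Ab_\star\tilde\xi(k)+\Bb\tilde u(k),\qquad \ell\le k<T-d .
\end{equation}

\section{Proof of Lemma~\ref{lem:E}}
\label{app:E}

In this proof polynomials act on sequences through $\sigma$, and $\langle\cdot\rangle$ denotes the generated $\sigma$-invariant subspace.

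The maps $\hat w\mapsto(k\mapsto ES^k\hat w)$ are exactly the linear maps $\varphi\colon\R^{n_w}\to\cW^p$ with $\varphi S=\sigma\varphi$. By the rational canonical form, $\R^{n_w}$ is a direct sum of cyclic subspaces with minimal polynomials $\mu_j$. The spaces $\cW_E$ are therefore exactly the spaces
\begin{equation}\label{eq:gens}
\langle g_1,g_2,\dots\rangle\qquad\text{with } g_j\in\cW^p,\quad \mu_jg_j=0 .
\end{equation}
Taking $g_1=f$ and all other $g_j$ zero proves the last assertion of the lemma.

We now split $\cW^p$ into its primary components, one for each real irreducible factor $\pi$ of $\mu$. The projections onto them are polynomials in $\sigma$, so they commute with constant matrices and decompose every invariant subspace. The $g_j$ in \eqref{eq:gens} can be chosen independently in each component. On the component of $\pi$, polynomials coprime to $\pi$ map each invariant subspace onto itself. It is thus enough to treat
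\[
\mu=\pi^a,\qquad\mu_2=\pi^c,\qquad 0\le c\le a .
\]
The shift on $\cW^1$ is represented by a companion matrix, so $\cW^p\cong(\R[z]/(\pi^a))^p$ and $\ker\pi^j=\im\pi^{a-j}$. The \emph{order} of $g$ is the least $j$ with $\pi^jg=0$. The invariant subspaces of $\langle g\rangle$ form a chain. Hence an element of $\langle g\rangle$ of order $j$ generates all elements of $\langle g\rangle$ of order at most $j$.

\emph{One residual.} Let $\hat f:=\pi^cf$ have order $b$, so that $b\le a-c$. We claim that
\begin{equation}\label{eq:Df}
\cD(f)=\{g\mid\pi^{a-b}g\in\langle\hat f\rangle\}.
\end{equation}
Suppose $f$ lies in a space \eqref{eq:gens}. Since $\pi^cg_j=0$ for $j\ge2$, we have $\hat f\in\langle g_1\rangle$. The element $\pi^{a-b}g_1$ has order at most $b$, so it lies in $\langle\hat f\rangle$. Also, $\pi^{a-b}g_j=0$ for $j\ge2$. This proves ``$\subseteq$''.

For the other inclusion, the equation $\pi^{a-b}g=\hat f$ is solvable because $\hat f\in\ker\pi^b$. Its solutions generate the right side of \eqref{eq:Df}, since their differences fill $\ker\pi^{a-b}$. For any solution $g$, put $g_1:=g$ and $g_2:=f-\pi^{a-b-c}g$. Then $\pi^cg_2=0$ and $f\in\langle g_1,g_2\rangle$, so $g\in\cD(f)$.

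\emph{All residuals.} Let $\cL$ be a dense set of matrices $\Lambda$, and put $\hat f_\Lambda:=\pi^c(f_0-\Lambda\Hb h)$. As $\Lambda$ ranges over all matrices, these elements generate $\cE_0$. So $\beta=\pi^b$, where $b$ is now their largest order. The $\Lambda$ that give a smaller order form an empty or proper affine subspace. The remaining elements of $\cL$ form a dense set $\cL'$, and the $\hat f_\Lambda$ with $\Lambda\in\cL'$ still generate $\cE_0$. Each $\langle\hat f_\Lambda\rangle$ lies in $\im\pi^{a-b}$, so \eqref{eq:Df} gives
\begin{equation}\label{eq:sumL}
\sum_{\Lambda\in\cL'}\cD(f_0-\Lambda\Hb h)=\{g\mid\pi^{a-b}g\in\cE_0\}.
\end{equation}
If $\cL'=\cL$, we are done. Otherwise, some difference $\hat f_\Lambda-\hat f_{\Lambda'}$ has order $b$, so some scalar entry $\psi$ of $\pi^c\Hb h$ has order at least $b$. The space $\cE_0$ contains $v\psi$ for all $v\in\R^p$, and $\cW^1$ is cyclic, so $\cE_0\supseteq\ker\pi^b$. Both sides of \eqref{eq:sumL} then equal $\cW^p$, and the terms with $\Lambda\in\cL\setminus\cL'$ add nothing. In either case the sum over $\cL$ is the right side of \eqref{eq:Eformula}.

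\section{Proof of Lemma~\ref{lem:rep}}
\label{app:rep}

By Lemmas~\ref{lem:models}(i) and~\ref{lem:data}, the plant has a stabilizable model $(\Theta_\Lambda,E)$ with $f_\Lambda\in\cW_E$. If the record is unsaturated, then $\Nb\xi=0$ along the solution, so $y=\Theta_0\xi+Ew$. Since $\Hb h=h$, we have $\cW_E\subseteq\cE$ and can take $g=Ew$.

Let the record be saturated. Claim~\ref{claim:stab} with $\mathcal U=\cV$ shows that $M_\Lambda:=\Nb\Ab_\Lambda$ is Schur and that the restriction of $(\Ab_\Lambda,\Bb)$ to $\cV$ is stabilizable. This restriction does not depend on $\Lambda$, and $\Theta_0\Nb=0$. By the same claim, $M_0$ is Schur and $(\Ab_0,\Bb)$ is stabilizable.

Whenever $y=\Theta_\Lambda\xi+f$, equation \eqref{eq:shift} and $\Nb\Bb=0$ give
\begin{equation}\label{eq:quot}
(\Nb\xi)^+=M_\Lambda\Nb\xi+\Nb\Lb f .
\end{equation}
The operator $\sigma-M_\Lambda$ is invertible on $\cW^\nu$, since an element of its kernel tends to zero. Define
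\[
\kappa:=(\sigma-M_\Lambda)^{-1}\Nb\Lb\colon\cW^p\to\cW^\nu,\qquad\tau:=I+\Lambda\kappa\colon\cW^p\to\cW^p .
\]
Both maps commute with $\sigma$. For $f=Ew$, \eqref{eq:quot} implies $\Nb\xi-\kappa f\to0$. As $y-\Theta_0\xi=f+\Lambda\Nb\xi$, we obtain \eqref{eq:rep} with $g=\tau f$.

It remains to show that $g\in\cE$. The record satisfies \eqref{eq:quot} with $f=f_\Lambda$ at $T-\ell\ge d$ consecutive times. Hence $h=\kappa f_\Lambda$, and
\begin{equation}\label{eq:tau}
\tau f_\Lambda=f_\Lambda+\Lambda h=f_0 .
\end{equation}
Since $\tau$ commutes with $\sigma$, \eqref{eq:gens} shows that $\tau\cW_E=\cW_{E'}$ for some $E'$. This space contains $f_0$ by \eqref{eq:tau}, so $g\in\cW_{E'}\subseteq\cD(f_0)=\cE$.

In both cases, changing $P$ and $Q$ changes only $E$, and the same formulas give $g\in\cW^p$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection*{Sufficiency}

Take a feasible point and put $\Ab_K:=\Ab_0+\Bb K$. By \eqref{eq:sdp:c}, $\cX\succeq0$ and $\Ab_0\cX+\Bb\cY$ vanishes on $\ker\cX$. Hence $\Ab_0\cX+\Bb\cY=\Ab_K\cX$. Multiplying \eqref{eq:sdp:c} by $\smat{I&-\Ab_K&-W}$ on the left and by its transpose on the right gives $\cX\succeq\Ab_K\cX\Ab_K^\top+WW^\top$. By iteration,
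\[
\sum_{j\ge0}\Ab_K^jWW^\top(\Ab_K^j)^\top\preceq\cX .
\]
Thus $\cR\subseteq\im\cX\subseteq\ker\Hb$, and the restriction of $\Ab_K$ to $\cR$ is Schur.

Let $\chi:=\varepsilon+\Pi\eta$. From \eqref{eq:ctrl}, \eqref{eq:sdp:b} and the definition of $W$,
\[
\chi^+=\Ab_0\chi+\Bb u+\Lb(\rho+\Omega\eta)=\Fb\chi+\Lb y+\Bb u .
\]
Since $\Fb^\ell=0$, we have $\chi(k)=\xi(k)$ for $k\ge\ell$. By \eqref{eq:sdp:a}, for every initial state of the controller and \emph{every} sequence $y$ fed to it,
\begin{equation}\label{eq:confine}
\Hb\xi(k)=0,\qquad k\ge\ell .
\end{equation}

Now connect the controller to a consistent plant. Lemma~\ref{lem:rep} applies, with $g=\Omega\omega$ for a solution of $\omega^+=\Phi\omega$. Therefore $\rho=\Omega(\omega-\eta)+\delta$ with $\delta\to0$, and
\[
(\omega-\eta)^+=(\Phi-G\Omega)(\omega-\eta)-G\delta .
\]
It follows in turn that $\omega-\eta\to0$, $\rho\to0$ and $\varepsilon\to0$. By \eqref{eq:sdp:b}, $e=J\rho+J\Theta_0\varepsilon\to0$.

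If $w=0$, then $\omega=0$. So $\eta$, $u$ and $y$ also tend to zero, and $x\to0$ by observability. All solutions of the unforced linear closed loop converge to zero, which is asymptotic stability. For the robust SDP, the same argument applies with arbitrary $P$, $Q$ and $g\in\cW^p$.

\subsection*{Necessity}

We prove the ``only if'' parts of (a) and (b) together with (c). For a saturated record, (c) follows from Proposition~\ref{prop:feas}(i), whose proof does not use the present theorem. So in (c) we may assume that the record is unsaturated.

Let $\cL$ be the set of all $\Lambda$ in (a) and (b), and the set of $\Lambda$ with $(\Ab_\Lambda,\Bb,J\Theta_\Lambda)$ nonresonant in (c). Nonresonance amounts to the nonvanishing of a real polynomial in $\Lambda$, namely a product of Gram determinants. In (c) this polynomial is nonzero at $\Lambda_\star$, by Lemma~\ref{lem:models}(iii). In every case, then, $\cL$ is dense and contains all but finitely many points of each line through $\Lambda_\star$.

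Let \eqref{eq:genctrl} be a controller with the assumed property. Its interconnection with \eqref{eq:shift} and $y=\Theta_\Lambda\xi+g$ has state $q=(\xi,\zeta)$ and equations
\begin{equation}\label{eq:cl}
q^+=\cA_\Lambda q+\cB g,\qquad y=\Theta_\Lambda\cC q+g,
\end{equation}
where
\[
\cB:=\bmat{\Lb+\Bb D_c\\B_c},\qquad\cC:=\bmat{I&0},\qquad
\cA_\Lambda:=\bmat{\Fb&\Bb C_c\\0&A_c}+\cB\Theta_\Lambda\cC .
\]
Suppose that $\Lambda\in\cL$, that $(\Ab_\Lambda,\Bb)$ is stabilizable, and that $f_\Lambda\in\cW_E$; such an $E$ exists by Lemma~\ref{lem:E}. The plant that Lemma~\ref{lem:models}(ii) associates with $(\Theta_\Lambda,E)$ is consistent by Lemma~\ref{lem:data}, and in (c) it is nonresonant. The controller therefore regulates it. Each solution of \eqref{eq:cl} with $g=Ew$ satisfies \eqref{eq:model}, so its signals $(w,u,y,\zeta)$ are closed-loop signals of that plant. By linearity, we conclude the following.
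\begin{itemize}
\item[($*$)] If $\Lambda\in\cL$ and $(\Ab_\Lambda,\Bb)$ is stabilizable, then $\cA_\Lambda$ is Schur and $Jy\to0$ in \eqref{eq:cl} for all $q(0)$ and all $g\in\cD(f_\Lambda)$. In (b), where $E$ can be changed at will, this holds for all $g\in\cW^p$.
\end{itemize}

Let $\hat\cR$ be the reachable subspace of $(\cA_0,\cB)$. We next establish the following statement, with $\cW^p$ in place of $\cE$ in (b).
\begin{itemize}
\item[($**$)] $\cA_0$ is Schur, $\Hb\cC\hat\cR=\{0\}$, and $Jy\to0$ in \eqref{eq:cl} for $\Lambda=0$, $q(0)=0$ and all $g\in\cE$.
\end{itemize}
For a saturated record, ($**$) follows from ($*$) with $\Lambda=0$, since $(\Ab_0,\Bb)$ is stabilizable, $\Hb=0$ and $\cE=\cD(f_0)$. Steps 1--3 prove ($**$) for an unsaturated record, and Step 4 derives feasibility from it.

\emph{Step 1: the reachable subspace $\cR_\star$ of $(\Ab_\star,\Bb)$ is not contained in $\cV$.}
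Suppose it is. By \eqref{eq:filtered}, the images of the columns of $\tilde\Xi$ in $\R^\nu/\cR_\star$ are successive iterates of the map induced by $\Ab_\star$. They span $\cV/\cR_\star$, whose dimension is less than the number of columns because $\cR_\star\ne\{0\}$. Linearly dependent successive iterates span an invariant subspace. So $\cV$ is $\Ab_\star$-invariant and contains $\im\Bb$. The record is then saturated, a contradiction.

\emph{Step 2: stabilizable models along lines.}
Choose $K_\star$ such that $M:=\Ab_\star+\Bb K_\star$ is Schur. Take any $a\in\R^p$ and any $b\in\R^\nu$ with $b^\top\Nb\cR_\star\ne\{0\}$. By Step 1, these vectors $b$ form the complement of a proper subspace, so they span $\R^\nu$. Put
\[
\phi(z):=b^\top\Nb(zI-M)^{-1},\qquad\Lambda(t):=\Lambda_\star+tab^\top,\quad t\in\R .
\]
Feedback preserves the reachable subspace, so the rational row $\phi(z)\Bb$ is not identically zero.

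If $(\Ab_{\Lambda(t)},\Bb)$ is not stabilizable, the Hautus test gives $|\lambda|\ge1$ and a complex row $v\ne0$ with $v\Bb=0$ and $v(\lambda I-M)=t(v\Lb a)b^\top\Nb$. Thus $v=t(v\Lb a)\phi(\lambda)$ with $t(v\Lb a)\ne0$. Multiplying on the right by $\Bb$ and by $\Lb a$ yields
\[
\phi(\lambda)\Bb=0,\qquad t\,\phi(\lambda)\Lb a=1 .
\]
The first equation has finitely many solutions $\lambda$, and each determines at most one $t$. Hence $(\Ab_{\Lambda(t)},\Bb)$ is stabilizable for all but finitely many $t$.

\emph{Step 3: the closed loop stays in $\cV$.}
Write $\cA_\star:=\cA_{\Lambda_\star}$. By ($*$) and Step 2, $\cA_{\Lambda(t)}$ is Schur for all but finitely many $t$. Its characteristic polynomial is
\[
\det(zI-\cA_\star)\,\big(1-t\,b^\top\Nb\cC(zI-\cA_\star)^{-1}\cB a\big).
\]
Monic polynomials of fixed degree with all roots in the unit disc have bounded coefficients, so the coefficient of $t$ vanishes. Varying $a$ and $b$ gives $\Nb\cC(zI-\cA_\star)^{-1}\cB\equiv0$. That is, $\Nb\cC$ vanishes on the reachable subspace of $(\cA_\star,\cB)$.

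The difference $\cA_\Lambda-\cA_\star=\cB(\Lambda-\Lambda_\star)\Nb\cC$ vanishes on that subspace and takes its values in it. The subspace therefore equals $\hat\cR$, and all $\cA_\Lambda$ agree on $\hat\cR$ and on the quotient by $\hat\cR$. Since $\cA_\star$ is Schur by ($*$), every $\cA_\Lambda$ is Schur. Consequently every $(\Ab_\Lambda,\Bb)$ is stabilizable, and ($*$) applies to all $\Lambda\in\cL$.

For $q(0)=0$ the state remains in $\hat\cR$, so the output of \eqref{eq:cl} does not depend on $\Lambda$. Hence $Jy\to0$ for all $g\in\sum_{\Lambda\in\cL}\cD(f_\Lambda)$, and in (b) for all $g\in\cW^p$. The sum equals $\cE$ by Lemma~\ref{lem:E}. This proves ($**$).

\emph{Step 4: a feasible point.}
The spectra of $\Phi$ and of the restriction of $\cA_0$ to $\hat\cR$ are disjoint. So
\begin{equation}\label{eq:sylv}
\hat\Pi\Phi=\cA_0\hat\Pi+\cB\Omega
\end{equation}
has a solution with columns in $\hat\cR$. Let $\cK:=\bmat{D_c\Theta_0&C_c}$, so that $\cC\cA_0=\Ab_0\cC+\Bb\cK$. Define
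\begin{gather*}
\hat W:=\cB-\hat\Pi G,\qquad \hat X:=\sum_{j\ge0}\cA_0^j\hat W\hat W^\top(\cA_0^j)^\top,\\
\cX:=\cC\hat X\cC^\top,\quad\cY:=\cK\hat X\cC^\top,\quad D:=D_c,\quad\Pi:=\cC\hat\Pi,\quad\Gamma:=\cK\hat\Pi+D_c\Omega .
\end{gather*}
The columns of $\hat X$ and $\hat\Pi$ lie in $\hat\cR$, which gives \eqref{eq:sdp:a}. Multiplying \eqref{eq:sylv} by $\cC$ gives the first equation in \eqref{eq:sdp:b}.

For $g(k)=\Omega\Phi^k\omega$, we have $q(k)-\hat\Pi\Phi^k\omega\to0$. By ($**$), $J(\Theta_0\Pi+\Omega)\Phi^k\omega\to0$ for every $\omega$. This sequence is annihilated by $\mu(\sigma)$, so it is zero. This gives the second equation in \eqref{eq:sdp:b}.

Finally, $\hat X=\cA_0\hat X\cA_0^\top+\hat W\hat W^\top$ implies
\begin{equation}\label{eq:gram}
\bmat{\hat X&\cA_0\hat X&\hat W\\\hat X\cA_0^\top&\hat X&0\\\hat W^\top&0&I}
=\bmat{\cA_0\\I\\0}\hat X\bmat{\cA_0\\I\\0}^\top+\bmat{\hat W\\0\\I}\bmat{\hat W\\0\\I}^\top\succeq0 .
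\end{equation}
Since $\cC\hat W=W$, multiplying by $\cC\oplus\cC\oplus I$ on the left and by its transpose on the right gives \eqref{eq:sdp:c}.

\section{Proof of Corollary~\ref{cor:imp}}
\label{app:imp}

For $J=I$, every solution of \eqref{eq:sdp:b} satisfies $\Omega=-\Theta_0\Pi$ and $\Pi\Phi=\Fb\Pi+\Bb\Gamma$. Iterating the last identity gives
\begin{equation}\label{eq:Piell}
\Pi\Phi^\ell=\big(0_{p\ell\times n_e},\Gamma,\Gamma\Phi,\dots,\Gamma\Phi^{\ell-1}\big).
\end{equation}
If $\Gamma\Phi^k\omega=0$ for all $k\ge0$, then $\Omega\Phi^{\ell+k}\omega=0$ for all $k\ge0$, and so $\omega=0$. Thus $(\Phi,\Gamma)$ is observable.

Take the solution built from the given controller in Step 4 of Appendix~\ref{app:main}, and write $\hat\Pi=(\Pi,\Pi_c)$. Since $\Theta_0\Pi+\Omega=0$, we have $\Gamma=C_c\Pi_c$, and the second block row of \eqref{eq:sylv} reads $\Pi_c\Phi=A_c\Pi_c$. The kernel of $\Pi_c$ is then $\Phi$-invariant and contained in $\ker\Gamma$, so it is trivial. The required subspace is $\im\Pi_c$.

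\section{Proof of Proposition~\ref{prop:feas}}
\label{app:feas}

Since $\Hb=0$, \eqref{eq:sdp:a} is void. By Lemma~\ref{lem:rep}, some $\Ab_K=\Ab_0+\Bb K$ is Schur. Given a solution of \eqref{eq:sdp:b}, take $D=0$, let $\cX\succeq0$ solve $\cX=\Ab_K\cX\Ab_K^\top+WW^\top$, and put $\cY=K\cX$. Then \eqref{eq:sdp:c} follows as in \eqref{eq:gram}. This proves the first assertion, and its analogue for the robust SDP.

(i) The triples $(\Ab_0,\Bb,\Theta_0)$ and $(\Ab_\star,\Bb,\Theta_\star)$ agree on the invariant subspace $\cV\supseteq\im\Bb$, so they have the same transfer matrix. Both are stabilizable and detectable. By the proof of Lemma~\ref{lem:models}(iii), $(\Ab_0,\Bb,J\Theta_0)$ is nonresonant. For either SDP, the eigenvalues of $\Phi$ are eigenvalues of $S$. Hence \eqref{eq:sdp:b} can be solved by triangularizing $\Phi$ over $\mathbb C$, solving column by column, transforming back and taking real parts.

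(ii) Let $w$ be the exosignal of the experiment, extended to $\Z$. Then $\bar x=Xw$, $\bar u=Uw$, $\bar y=(CX+Q)w$ is a solution of the true plant with $J\bar y=0$. Let $\bar\xi\in\cW^\nu$ be its window. As $E_\star w=f_{\Lambda_\star}$, Appendix~\ref{app:rep} and \eqref{eq:tau} give $\bar y-\Theta_0\bar\xi-f_0\to0$. This sequence is in $\cW^p$, so
\begin{equation}\label{eq:steady}
\bar y=\Theta_0\bar\xi+f_0 .
\end{equation}

Suppose that $\gamma(\sigma)f_0=0$ for a polynomial $\gamma$, and put $(u',y',\xi'):=\gamma(\sigma)(\bar u,\bar y,\bar\xi)$. Then $y'=\Theta_0\xi'$. By \eqref{eq:quot} with $\Lambda=0$, the sequence $\Nb\xi'\in\cW^\nu$ tends to zero and hence vanishes. So $\xi'(k)\in\cV\subseteq\cZ$ and $y'=\Theta_\star\xi'$, which means that the true plant produces $(u',y')$ with zero exosignal.

It also produces $(u',y')$ with exosignal $\gamma(S)w$. The difference of the two solutions has zero input and output, so detectability gives $\gamma(S)w(k)\to0$. Hence $\gamma(S)w(0)=0$, and controllability of $(S,w(0))$ implies that $\mu$ divides $\gamma$.

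The same controllability gives $\mu_2=1$. Thus $\beta=\mu$, and by Lemma~\ref{lem:E} the sequences $f_0,\sigma f_0,\dots,\sigma^{d-1}f_0$ are a basis of $\cE$. Solvability of \eqref{eq:sdp:b} does not depend on the basis. In this one, \eqref{eq:shift} and \eqref{eq:steady} show that
\[
\Pi=\bmat{\bar\xi(0)&\cdots&\bar\xi(d-1)},\qquad\Gamma=\bmat{\bar u(0)&\cdots&\bar u(d-1)}
\]
is a solution.

\section{Proof of Theorem~\ref{thm:length}}
\label{app:length}

The matrix $\tilde\Xi$ has $T+1-\ell-d$ columns, so
\begin{equation}\label{eq:count}
T+1\ge\ell+d+\dim\cV .
\end{equation}
If the record is saturated and $(A,B)$ is controllable, then $\cV=\cZ$. Indeed, $\cV\subseteq\cZ$, and $\cV$ contains the reachable subspace of $(\Ab_\star,\Bb)$, which is $\cZ$ by Lemma~\ref{lem:models}(i).

(i) Fix $u(0),\dots,u(\ell+d-1)$ with $\tilde u(0)\ne0$, which excludes only a null set. This fixes the first column $\tilde\xi(\ell)\ne0$. Since $\mu$ is monic, the remaining inputs are in affine bijection with $\tilde u(\ell),\dots,\tilde u(T-d-1)$. Let $\cV_\star$ be the smallest $\Ab_\star$-invariant subspace containing $\tilde\xi(\ell)$ and $\im\Bb$. By \eqref{eq:filtered}, $\cV\subseteq\cV_\star\subseteq\cZ$.

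Suppose that the first $j$ columns span $\cV_j\ne\cV_\star$. Then some value of the next filtered input puts the next column outside $\cV_j$. Otherwise, by \eqref{eq:filtered}, $\cV_j$ would contain $\im\Bb$ and the image under $\Ab_\star$ of each of its $j$ columns, and so would equal $\cV_\star$.

There are at least $n+m\ell\ge\dim\cV_\star$ columns, so some choice of the remaining inputs gives $\cV=\cV_\star$. Some minor of $\tilde\Xi$ of order $\dim\cV_\star$ is therefore a nonzero polynomial in these inputs. By Fubini's theorem, $\cV=\cV_\star$ for almost every input sequence, and the record is then saturated. The last assertion follows from Proposition~\ref{prop:feas}(i) and Theorem~\ref{thm:main}(b).

(ii) Let the record be informative. Start \eqref{eq:ctrl} at zero and feed it an arbitrary $\mathsf y=(y(0),\dots,y(\ell-1))$. Its first $\ell$ outputs are $\mathcal T_c\mathsf y$, with $\mathcal T_c$ block lower triangular. By \eqref{eq:confine},
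\begin{equation}\label{eq:graph}
(\mathsf y,\mathcal T_c\mathsf y)\in\ker\Hb\qquad\text{for all }\mathsf y\in\R^{p\ell}.
\end{equation}
If the record is unsaturated, then $\ker\Hb=\cV\subseteq\cZ$. The elements of $\cZ$ have the form $(\mathcal Ox+\mathcal T_u\mathsf u,\mathsf u)$, where $\mathcal O=(C,CA,\dots,CA^{\ell-1})$ and $\mathcal T_u$ is strictly block lower triangular. So $\im(I-\mathcal T_u\mathcal T_c)\subseteq\im\mathcal O$. The matrix $I-\mathcal T_u\mathcal T_c$ is invertible, whence $n\ge p\ell$.

For $n<p\ell$ the record must therefore be saturated. If $(A,B)$ is controllable, then $\dim\cV=n+m\ell$, and \eqref{eq:count} gives the bound.

(iii) \emph{Upper bound.} A complex matrix with full row rank, $m$ columns and at most $p$ rows keeps full row rank after multiplication by almost every real $R\in\R^{m\times p}$. We apply this to finitely many matrices of two kinds. The first is $VB$, where the rows of $V$ are a basis of a left eigenspace of $A$; there are at most $p$ rows by observability. The second is $V\smat{B\\0}$, where the $p$ rows of $V$ are a basis of the left kernel of $\smat{A-\lambda I\\C}$ and $\lambda$ is an eigenvalue of $S$. It follows that $(A,BR,C)$ is controllable and nonresonant for almost every $R$.

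Mark with a prime the objects of this plant, whose input is $v\in\R^p$. By (i), almost every $v$ gives a saturated record of length $n+(p+1)\ell+d$. Its robust SDP has a feasible point $(\cX',\cY',D',\Pi',\Gamma')$, and $\cV'=\cZ'=\R^{2p\ell}$.

Let $\Rb:=I_{p\ell}\oplus(I_\ell\otimes R)$. Then $\tilde\Xi=\Rb\tilde\Xi'$ with $\tilde\Xi'$ of full row rank. Hence $\Hb\Rb=0$ and $\Theta_0\Rb=\Theta_0'$. Moreover, $\Lb=\Rb\Lb'$, $\Bb R=\Rb\Bb'$ and $\Ab_0\Rb=\Rb\Ab_0'$. Substitution shows that
\[
(\Rb\cX'\Rb^\top,\ R\cY'\Rb^\top,\ RD',\ \Rb\Pi',\ R\Gamma')
\]
is feasible for the robust SDP of the original record.

\emph{Lower bound.} Take a feasible point of the robust SDP. We have $\ker\Hb=\cV$, because in the saturated case $\cV=\cZ=\R^\nu$. By \eqref{eq:graph}, $\cV$ projects onto the first $p\ell$ coordinates. By \eqref{eq:sdp:a} and \eqref{eq:Piell}, it also contains $\im\Pi$, on which those coordinates vanish. So $\dim\cV\ge p\ell+\rank\Pi$.

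Let $r_j:=\rank(\Gamma,\Gamma\Phi,\dots,\Gamma\Phi^{j-1})$ and $r_0:=0$. By \eqref{eq:Piell}, $\rank\Pi=r_\ell$. As for any observability matrix, the increments $r_{j+1}-r_j$ are nonincreasing. The pair $(\Phi,\Gamma)$ is observable, by the argument in Appendix~\ref{app:imp}, and $\mu(\Phi)=0$. So $r_j=pd$ for $j\ge d$, and therefore $r_\ell\ge p\min\{d,\ell\}$. Since $p\ell=n$, \eqref{eq:count} completes the proof.

\begin{thebibliography}{99}

\bibitem{Alsalti}
M.~Alsalti, V.~G. Lopez, and M.~A. M\"uller, \emph{Notes on data-driven output-feedback control of linear MIMO systems}, IEEE Trans. Automat. Control, (2025).

\bibitem{BLHD}
A.~Bisoffi, W.~Liu, Z.~Hu, and C.~De Persis, \emph{Output regulation via input-output data}, arXiv:2605.22562.

\bibitem{Bosso}
A.~Bosso, M.~Borghesi, A.~Iannelli, G.~Notarstefano, and A.~R. Teel, \emph{Data-driven control of continuous-time LTI systems via non-minimal realizations}, IEEE Trans. Automat. Control, 71 (2026), pp.~5649--5664.

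\bibitem{Camlibel}
M.~K. Camlibel, H.~J. van Waarde, and P.~Rapisarda, \emph{The shortest experiment for linear system identification}, arXiv:2407.12509.

\bibitem{Davison}
E.~J. Davison, \emph{The robust control of a servomechanism problem for linear time-invariant multivariable systems}, IEEE Trans. Automat. Control, 21 (1976), pp.~25--34.

\bibitem{DPT}
C.~De Persis and P.~Tesi, \emph{Formulas for data-driven control: Stabilization, optimality, and robustness}, IEEE Trans. Automat. Control, 65 (2020), pp.~909--924.

\bibitem{Dinh}
N.~T. Dinh, A.~Peregudin, O.~Borisov, and A.~Zhivitskii, \emph{Optimal output regulation from input-output data via controller-state reset}, arXiv:2612.46625.

\bibitem{Francis}
B.~A. Francis, \emph{The linear multivariable regulator problem}, SIAM J. Control Optim., 15 (1977), pp.~486--505.

\bibitem{FW}
B.~A. Francis and W.~M. Wonham, \emph{The internal model principle of control theory}, Automatica, 12 (1976), pp.~457--465.

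\bibitem{Hu}
Z.~Hu, C.~De Persis, J.~W. Simpson-Porco, and P.~Tesi, \emph{Data-driven harmonic output regulation of a class of nonlinear systems}, Systems Control Lett., 200 (2025), 106079.

\bibitem{Lee}
J.~Lee, N.~H. Jo, H.~Shim, F.~D\"orfler, and J.~Kim, \emph{Ensuring stability of non-minimal modes in input-output data-driven representation}, arXiv:2512.01238.

\bibitem{LBDM}
L.~Li, A.~Bisoffi, C.~De Persis, and N.~Monshizadeh, \emph{Controller synthesis from noisy-input noisy-output data}, Automatica, 183 (2026), 112545.

\bibitem{LinHuang}
H.~Lin and J.~Huang, \emph{Data-driven output-based approach to the output regulation problem of unknown linear systems via value iteration}, arXiv:2601.02748.

\bibitem{LWX}
W.~Liu, G.~Wang, and L.~Xie, \emph{Data-driven output regulation via predictive control}, arXiv:2611.18020.

\bibitem{Mao}
J.~Mao, E.~Williams, T.~Mylvaganam, and G.~Scarciotti, \emph{One equation to rule them all -- Part II: Direct data-driven reduction and regulation}, arXiv:2508.17251.

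\bibitem{Shakouri}
A.~Shakouri, H.~J. van Waarde, T.~M.~J.~T. Baltussen, and W.~P.~M.~H. Heemels, \emph{Data-driven stabilization using prior knowledge on stabilizability and controllability}, arXiv:2510.25452.

\bibitem{Trentelman}
H.~L. Trentelman, H.~J. van Waarde, and M.~K. Camlibel, \emph{An informativity approach to the data-driven algebraic regulator problem}, arXiv:2009.01552.

\bibitem{vW21}
H.~J. van Waarde, \emph{Beyond persistent excitation: Online experiment design for data-driven modeling and control}, arXiv:2102.11193.

\bibitem{vW20}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, \emph{Data informativity: A new perspective on data-driven analysis and control}, IEEE Trans. Automat. Control, 65 (2020), pp.~4753--4768.

\bibitem{ZhuChen}
L.~Zhu and Z.~Chen, \emph{Data informativity for robust output regulation}, IEEE Trans. Automat. Control, 69 (2024), pp.~7075--7080.

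\end{thebibliography}

\end{document}
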